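# Estimating the Basis Distribution from Compositional Data under Sparse Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequencing studies report the proportions of $p$ taxa, while the scientific questions concern the latent absolute abundances, called the basis. Existing high-dimensional theory concentrates on second moments of the log-basis at a taxonomic level where these are sparse. We study its distribution, both at that level and after aggregation, assuming a fixed unit of abundance and an unknown dependency graph of maximum degree $d$. Under exponential moments, for $d\ge4$ and $3\le r\le p$, all $r$-dimensional marginals are identifiable if and only if $p>r(2d-3)+4$. The remaining results assume sub-Gaussian log-abundances and $n$ observed compositions. For the mean of a bounded function of a fixed number of taxa that varies with the overall scale with smoothness $\beta$, the minimax rate is
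$$n^{-1/2}+[(p/d)\log\{e+n(d/p)^\beta\}]^{-\beta/2},$$
provided $p/d\ge\log^2n$. For the log totals of a fixed number of groups, such as phyla or the whole community, means of $\beta$-smooth functions can be estimated at the rate $n^{-1/2}+(d/p)^{\beta/2}$, which is optimal up to a logarithmic factor. Their covariances can be estimated at the rate $n^{-1/2}$ plus a term that decays faster than every power of $d/p$. For bounded fluctuations this term is $e^{-cp/d}$, and a term of this form is unavoidable when $d\ge2$.

## 1. Introduction

Microbial ecology is concerned with how much of each organism is present and how these amounts vary together. Sequencing measures only their shares. If $W=(W_1,\dots,W_p)^T$ is the positive basis and $Y=\log W$, one observes the composition $X$, or equivalently its centered log-ratio vector $Z$:
$$X_j=\frac{W_j}{\sum_iW_i},\qquad Z=Y-\bar Y\mathbf 1,\qquad \bar Y=\frac1p\sum_jY_j.$$

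Cao, Lin, and Li (2019) found that this loss of information becomes less serious as $p$ grows. If $\operatorname{Cov}(Y)$ has at most $s$ nonzero entries per row, their composition-adjusted thresholding estimates it with entrywise error of order $\sqrt{(\log p)/n}+s/p$. Later work treated heavy tails (He et al. 2021), joint penalized estimation (Molstad, Ekvall, and Suder 2024), and precision matrices (Zhang, Wang, and Lin 2023). Lin, Eggesbø, and Peddada (2022) proposed nonlinear association measures computed after an estimated scale correction.

This work leaves two questions. First, does the blessing of dimensionality extend to the distribution of the basis? The probability that two taxa bloom together, for example, is not determined by a covariance matrix. Second, what can be learned at coarse taxonomic levels? Cao, Lin, and Li recommend fine levels when a basis interpretation is wanted, since $s/p$ is not small for a handful of phyla. Yet phylum totals and the total load are often the quantities of interest.

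We answer both questions under a nonparametric form of sparsity. A graph on $[p]=\{1,\dots,p\}$ is a *dependency graph* for $Y$ if $Y_A$ and $Y_B$ are independent whenever $A$ and $B$ are disjoint and joined by no edge. We assume that $Y$ has an unknown dependency graph of maximum degree at most $d$. For normal $Y$, this is exactly row sparsity of the covariance with $s=d+1$. In general it is stronger than covariance sparsity, but it leaves the marginals and the form of the dependence unspecified.

We determine how many taxa can be identified jointly, and we find the minimax rate for functionals of a few taxa. We then show that fine-level compositions suffice to estimate the distribution and the covariance of coarse-level absolute abundances, with no sparsity required at the coarse level. Our estimators use randomly chosen reference taxa and never estimate the graph.

The closest identification result is that of Kotlarski (1967), who recovered three independent variables from their differences. Extensions such as Székely and Rao (2000) and Ben-Moshe (2018) take the pattern of independence as known. So does the literature on deconvolution with repeated measurements (Li and Vuong 1998; Delaigle, Hall, and Meister 2008; Capitao-Miniconi, Gassiat, and Lehéricy 2024). Fan (1992) and Jochmans and Weidner (2018) study noise that shrinks with the sample size. Reference taxa have been used for differential abundance analysis (Morton et al. 2019; Brill, Amir, and Heller 2022). In our problem, both the law of the noise and the set of valid references are unknown.

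Section 2 treats identifiability, Section 3 constructs the estimators, and Section 4 gives their rates and the lower bounds. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Identifiability of the Basis Distribution

Write $\mu=EY$. Multiplying $W$ by a constant leaves $X$ unchanged, so throughout we fix the unit by requiring $\sum_j\mu_j=0$. Then $EZ=\mu$.

Consider all laws of $Y$ that have a moment generating function finite near the origin and a dependency graph of maximum degree at most $d$. We call the *$r$-marginals identifiable* if any two such laws that induce the same law of $X$ also induce the same law of $Y_A$ for every $|A|\le r$. The two laws may have different graphs.

**Theorem 1 (Identifiability).**

(a) *If $p>4d+2$, the 2-marginals are identifiable. If $d$ is even and $p=4d+2$, even the 1-marginals are not.*

(b) *Let $d\ge4$ and $3\le r\le p$. The $r$-marginals are identifiable if and only if*
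$$p>r(2d-3)+4.$$

By part (a), all pairwise dependence, linear or not, is identified for degrees up to about $p/4$. The case $d=0$ is Kotlarski's theorem under our moment condition. By part (b), joint laws are identified up to order about $p/(2d)$ and no further. The total abundance involves all $p$ taxa, so it lies beyond this limit. Theorem 4 quantifies the resulting error.

## 3. Estimation via Random References

We observe independent copies $Z_1,\dots,Z_n$ of $Z$. Fix an error probability $\delta\in[e^{-n},1/8]$ and put
$$N=n/\log(1/\delta).$$
We split the sample into $\lceil8\log(1/\delta)\rceil$ batches, compute an independently randomized estimate on each, and report the median. The descriptions below concern one batch. Its size is a fixed multiple of an integer $n_0\le N$ with $n_0\asymp N$. For $\beta>0$, write $b=\lceil\beta\rceil-1$ and $\gamma=\min(\beta,1)$.

Call a tuple $J=(J_1,\dots,J_k)$ *clean* for a set $A$ if no $J_l$ is equal or adjacent to a member of $A$ or to another $J_{l'}$. In that case $Y_A,Y_{J_1},\dots,Y_{J_k}$ are mutually independent. With $\eta=(d+1)/p$,
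$$\text{the fraction of tuples in }[p]^k\text{ that are not clean is at most }k(|A|+k)\eta.\tag{1}$$

### 3.1 Functionals of a Few Taxa

Let $|A|\le r$ and $|f|\le1$, and consider $\theta=Ef(Y_A)$. We normalize by a random block of taxa, and then remove the noise of that block with a deconvoluting kernel (Stefanski and Carroll 1990). The law of the noise is learned by thresholding cumulants. Set
$$L=\lceil3\beta\rceil+4,\qquad m=\Big\lfloor\min\Big\{\frac{p}{200(r+L)d},\,n_0^{1/\beta}\Big\}\Big\rfloor,$$
$$\lambda=m^{\gamma/2}n_0^{-1/2},\qquad T^2=1+c_1\log(n_0/m^\beta),$$
where $c_1\in(0,1]$ is a small constant. Draw $I_1,\dots,I_m,J_1,\dots,J_L$ independently and uniformly from $[p]$, and let $R(y)=m^{-1}\sum_ay_{I_a}$.

From the first $n_0$ observations, compute the sample mean $\hat\nu$ of $R(Z)$. For $2\le k\le L$ and $\mathbf a\in[m]^k$, also compute the joint cumulant $\hat c_{\mathbf a}$ of the empirical distribution of
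$$(Z_{I_{a_1}}-Z_{J_1},\dots,Z_{I_{a_k}}-Z_{J_k}).$$
Define
$$\hat\kappa_k=m^{-k/2}\sum_{\mathbf a\in[m]^k}\hat c_{\mathbf a}\,1\{|\hat c_{\mathbf a}|>\lambda\},\qquad \hat Q(u)=\sum_{k=2}^L\frac{\hat\kappa_k(\mathrm iu)^k}{k!}.$$
Fix a smooth, real, even function $\chi$ that is supported on $[-1,1]$ and equals one near zero. The estimator is
$$\hat\theta=\frac1{n_0}\sum_{k=n_0+1}^{2n_0}\int f\big(Z_{kA}-\{R(Z_k)-\hat\nu-x/\sqrt m\}\mathbf 1\big)\hat H(x)\,dx,\tag{2}$$
where $\hat H(x)=(2\pi)^{-1}\int e^{\mathrm iux}\chi(u/T)e^{-\hat Q(u)}\,du$.

### 3.2 Aggregated Taxa

Let $G_1,\dots,G_q\subseteq[p]$ be nonempty groups, possibly overlapping or equal. Their log totals are
$$S_g=\log\sum_{j\in G_g}W_j,\qquad S=(S_1,\dots,S_q)^T.$$
A large group may have no clean reference, so we subsample it, following Hansen and Hurwitz (1943). Set aside a pilot observation $X_0$, and define the probability vector $w_{gj}=X_{0j}/\sum_{i\in G_g}X_{0i}$ on $G_g$. For independent draws $I_{ga}\sim w_g$, put $v_{ga}(y)=\exp(y_{I_{ga}})/w_{gI_{ga}}$. Let $t=\lfloor c_2p/d\rfloor$ for a small constant $c_2$.

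We call a collection of draws a *design*. For each target we define a statistic $\hat\theta(\mathcal D,J)$ that depends on a design $\mathcal D$ and a reference tuple $J$. The estimator is
$$\hat\theta=\frac1{n_0}\sum_{i=1}^{n_0}\operatorname*{median}_J\hat\theta(\mathcal D_i,J).\tag{3}$$
The designs are independent given $X_0$, and all of them are applied to the same observations.

**Smooth functionals.** For $\theta=Ef(S)$, a design consists of $(b+1)t$ draws from each $w_g$ and $t$ uniform draws from $[p]$. Let $R(y)$ be the average of $y$ over the uniform draws. Define
$$s_g^{(l)}(y)=\log\Big\{\frac1{lt}\sum_{a=1}^{lt}v_{ga}(y)\Big\},\qquad\tilde f(y)=\sum_{l=1}^{b+1}\alpha_lf(s^{(l)}(y)).$$
Here the Richardson extrapolation weights solve $\sum_l\alpha_ll^{-j}=1\{j=0\}$ for $0\le j\le b$. Let $\tilde f^{(k)}(y)$ be the $k$th derivative of $u\mapsto\tilde f(y+u\mathbf 1)$ at zero.

From $b+2$ observations $Z,Z',Z^1,\dots,Z^b$, form $\tilde Y=Z-\{R(Z)-R(Z')\}\mathbf 1$ and
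$$\Phi=\sum_{k=0}^b\frac{\tilde f^{(k)}(\tilde Y)}{k!}\prod_{l=1}^k(Z^l_{J_l}-\tilde Y_{J_l}),\qquad J\in[p]^b.\tag{4}$$
The statistic $\hat\theta(\mathcal D,J)$ averages $\Phi$ over $n_0$ disjoint sets of observations. Replacing the powers in a Taylor expansion by products of independent unbiased estimates is a classical device (Nemirovski 2000). In (4), the reference taxa supply these estimates.

**Covariances.** For $\theta=\operatorname{Cov}(S_1,S_2)$, a design consists of the draws $I_{g0},\dots,I_{gt}$ for $g=1,2$. For a parameter $\Lambda\ge1$, define
$$\tilde s_g(y)=\log\{\Lambda v_{g0}(y)\}-\sum_{k=1}^t\frac1k\prod_{a=1}^k\Big(1-\frac{v_{ga}(y)}{\Lambda v_{g0}(y)}\Big)_+.\tag{5}$$
For $J\in[p]^2$, the statistic $\hat\theta(\mathcal D,J)$ is the sample covariance of $\tilde s_1(Z)-Z_{J_1}$ and $\tilde s_2(Z)-Z_{J_2}$ over $n_0$ observations.

If $N$ or $p/d$ is too small for a construction to be defined, we return zero. For fixed $\beta$, $r$, and $q$, each estimator takes polynomial time, apart from evaluating $f$, its derivatives, and one-dimensional integrals.

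## 4. Theoretical Properties

### 4.1 Assumptions

**Condition 1.** $Y$ has a dependency graph of maximum degree at most $d$, where $1\le d<p$.

**Condition 2.** $\max_jE\exp\{(Y_j-\mu_j)^2/K^2\}\le2$.

**Condition 3.** The function $F(u)=Ef(Y_A+u\mathbf 1)$ is $b$ times differentiable, and $|F^{(b)}(u)-F^{(b)}(v)|\le M|u-v|^{\beta-b}$ for all real $u,v$.

Let $\mathcal P$ be the class of laws satisfying Conditions 1 and 2, and let $\mathcal P_{A,f}$ be the subclass that also satisfies Condition 3. Let $\mathcal P_\infty$ be the class satisfying Condition 1 and $\max_j|Y_j-\mu_j|\le K$ almost surely. The differences between the means are unrestricted, so a few taxa may dominate the community.

Condition 3 requires smoothness only under a common rescaling of the taxa. The smoothness may come from $f$ or from the law of $Y_A$. In particular, $f$ may be the indicator that several taxa exceed given abundances.

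For a target $\theta$ and a class $\mathcal Q$, define the minimax error
$$\mathcal R(\theta,\mathcal Q)=\inf\Big\{\epsilon:\ \sup_{\mathcal Q}P(|\hat\theta-\theta|>\epsilon)\le\delta\text{ for some }\hat\theta\Big\}.$$
Estimators may be randomized but see only the $n$ compositions. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\beta,r,q,K,M$.

### 4.2 Main Results

**Theorem 2 (Minimax rate).** *If $p/d\ge\log^2N$, then*
$$\sup_{|A|\le r,\ |f|\le1}\mathcal R\big(Ef(Y_A),\mathcal P_{A,f}\big)\asymp\frac1{\sqrt N}+\Big[\frac{d}{p\log\{e+N(d/p)^\beta\}}\Big]^{\beta/2},\tag{6}$$
*and the estimator (2) attains this rate. The lower bound holds for all $1\le d<p$. If $\beta\ge1$ and $M$ is large enough in terms of $\beta$ and $K$, the single target $P(Y_1\le0)$ already has minimax error at least $c\{(p/d)\log(eN)\}^{-\beta/2}$.*

An oracle who observes the basis has rate $N^{-1/2}$. Theorem 2 shows that compositions achieve this rate exactly when $p\gtrsim dN^{1/\beta}$. The blessing of dimensionality thus extends to distributions, and a large dimension is also necessary for it.

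Substituting $Z$ for $Y$ does not attain (6) in general. If $Y$ consists of independent blocks of $d+1$ identical standard normal variables, then $\operatorname{Var}(Z_1)=1-(d+1)/p$. This causes a bias of order $d/p$ however large $\beta$ is.

The next two theorems concern groups of any size, including the whole community. They need no lower bound on $p/d$ beyond Condition 1.

**Theorem 3 (Distribution of aggregated abundances).** *Let $\mathcal F_\beta$ consist of the functions on $\mathbb R^q$ whose partial derivatives of orders $0,\dots,b$ are bounded by one, and whose derivatives of order $b$ are $(\beta-b)$-Hölder with constant one. For every choice of the groups,*
$$c\Big[\frac1{\sqrt N}+\Big\{\frac d{p\log(eN)}\Big\}^{\beta/2}\Big]\le\sup_{f\in\mathcal F_\beta}\mathcal R\big(Ef(S),\mathcal P\big)\le C\Big\{\frac1{\sqrt N}+\Big(\frac dp\Big)^{\beta/2}\Big\}.$$
*The upper bound is attained by (3) with (4).*

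**Theorem 4 (Covariance of aggregated abundances).** *For any two groups and $\theta=\operatorname{Cov}(S_1,S_2)$,*
$$\mathcal R(\theta,\mathcal P)\le C\big\{N^{-1/2}+e^{-c\log^2(p/d)}\big\},\qquad\mathcal R(\theta,\mathcal P_\infty)\le C\big(N^{-1/2}+e^{-cp/d}\big).$$
*These bounds are attained by (3) with (5), taking $\Lambda=\sqrt t$ and $\Lambda=e^{4K}$, respectively. If $d\ge2$ and $G_1=G_2=[p]$, then*
$$\mathcal R(\theta,\mathcal P_\infty)\ge c\big(N^{-1/2}+e^{-Cp/d}\big).$$

A taxonomy on $p$ leaves has fewer than $2p$ distinct groups. If $n\ge3\log p$, we may take $\delta=p^{-3}$ and apply a union bound. With probability at least $1-4/p$, all covariances within and between all taxonomic levels are then estimated to order $\sqrt{(\log p)/n}$, plus a term smaller than every power of $d/p$. That term depends on the number of taxa at the finest recorded level, even when the target is a dense matrix for a few phyla.

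The exponential term in the lower bound comes from two bases with identical composition laws. Exact identification therefore fails for the total abundance. For bounded fluctuations, the size of the failure is determined up to the constant in the exponent.

## 5. Discussion

Under sparse dependence, compositions carry information about the distribution of absolute abundances at every taxonomic level. The assumption cannot be dropped. If the true abundances are $W$ times an additional random factor shared by all taxa, that factor leaves no trace in the data, and our results describe $W$ only. We also assume that the compositions are observed without count noise and that bounds on $d$ and $K$, as well as $\beta$, are available. The estimators are designed to establish rates, and we have not studied them numerically.

Three gaps remain in the theory: the sharp rate in Theorem 2 when $p/d<\log^2N$, the logarithmic factor in Theorem 3, and the sharp second term in Theorem 4 for unbounded fluctuations.

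## Appendix: Proofs

For each upper bound, it suffices to show that one batch succeeds with probability at least $3/4$. Hoeffding's inequality then bounds the failure probability of the median by $\delta$. All targets are bounded by a constant, so we may assume that $N$ and $p/d$ exceed any fixed constant. We write $e_j=Y_j-\mu_j$ and use $\|\cdot\|_k$ for the $L_k$ norm.

### A.1 Proof of Theorem 1

Take two laws with the same composition law, with graphs $\mathcal G$ and $\mathcal G'$. Let $D$ be the difference of their cumulant generating functions, and let $D_A$ be its restriction to the coordinates in $A$. Near the origin, $D$ is analytic, has no linear term, and vanishes on the hyperplane $\sum_ju_j=0$. Mixed cumulants of independent vectors vanish, so the support of each monomial of $D$ is connected in $\mathcal G$ or in $\mathcal G'$. The two laws of $Y_A$ agree if and only if $D_A=0$.

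*Part (a).* The union of the two graphs has degree at most $2d$. If $p>4d+2$, any two vertices have a common nonneighbor in the union, distinct from both. Hence every $i$ belongs to a pairwise nonadjacent triple $i,j,k$, for which
$$D_i(-u-v)+D_j(u)+D_k(v)=0.$$
Differentiating in $u$ and $v$ gives $D_i''=0$, so $D_i=0$. For a pair $A$ with common nonneighbor $k$, we then have $D_A(u,v)=-D_k(-u-v)=0$.

Now let $p=4d+2$ with $d$ even. Let $a_j=1$ on one half of the vertices and $a_j=-1$ on the other. The matrix $a\mathbf 1^T+\mathbf 1a^T$ is supported on two cliques of size $2d+1$, each of which splits into two $d$-regular circulant graphs. It can therefore be written as $E_1-E_2$, where $E_1,E_2$ are symmetric with at most $d$ nonzero off-diagonal entries per row. For small $\epsilon$, the centered normal laws with covariances $I+\epsilon E_1$ and $I+\epsilon E_2$ have the same composition law but different variances.

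*Sufficiency in part (b).* Since $r(2d-3)+4\ge4d+2$, part (a) applies. Suppose that identification fails, and let $A$ be a smallest set with $D_A\ne0$. Then $3\le k:=|A|\le r$, and every monomial of $D$ involves at least $k$ variables. Thus $A$ is connected in one of the graphs, say $\mathcal G$. At most
$$kd-2(k-1)=k(d-2)+2$$
vertices outside $A$ have a $\mathcal G$-neighbor in $A$.

Let $j$ be any other vertex outside $A$. Some monomial of $D$ has a support $B$ with $j\in B\subseteq A\cup\{j\}$. Otherwise $D_{A\cup\{j\}}$ would not depend on $u_j$, and its vanishing on the hyperplane would give $D_A=0$. The set $B$ omits at most one vertex of $A$. It is not connected in $\mathcal G$, so it is connected in $\mathcal G'$. There are two cases.

- Suppose the subgraph of $\mathcal G'$ on $A$ has a component $A_1$ of size $k_1\ge2$. Then $B$ meets $A_1$, so $j$ has a $\mathcal G'$-neighbor in $A_1$. There are at most $k_1(d-2)+2$ such $j$.
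- Otherwise $A$ contains no edge of $\mathcal G'$, and $j$ is adjacent to at least $k-1$ of its vertices. There are at most $kd/(k-1)$ such $j$.

Both counts are at most $k(d-2)+2$. Hence $p\le k+2\{k(d-2)+2\}\le r(2d-3)+4$, a contradiction.

*Necessity in part (b).* Suppose $p\le r(2d-3)+4$. Take $|A|=r$, and divide the remaining vertices into sets $B,B'$ of size at most $r(d-2)+2$. Let $\mathcal G$ consist of a path on $A$, with the vertices of $B$ attached to it as leaves. This can be done with maximum degree $d$. Define $\mathcal G'$ in the same way using $B'$.

Let $M_0$ be the moment generating function of $p$ independent standard logistic variables. With $\epsilon=1/(2p)$, consider
$$M_0(u)\Big\{1+\epsilon\prod_{a\in A}u_a\sum_{j\in A\cup B}u_j\Big\},\qquad M_0(u)\Big\{1-\epsilon\prod_{a\in A}u_a\sum_{j\in B'}u_j\Big\}.$$
Multiplication by $u_j$ corresponds to applying $-\partial_j$ to the density. The logistic density $\varrho$ satisfies $|\varrho'|,|\varrho''|\le\varrho$, so both functions are moment generating functions of centered laws. They agree on the hyperplane and differ on the coordinates in $A$.

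To check that $\mathcal G$ is a dependency graph for the first law, take two disjoint nonadjacent sets. If their union does not contain $A$, the perturbation vanishes on it. Otherwise one set contains $A$ and the other lies in $B'$, on which the perturbation does not depend. In either case the generating function factorizes. The second law is handled symmetrically. ∎

### A.2 Upper Bound in Theorem 2

The assumption on $p/d$ gives $m\ge c\log^2n_0$. Thus $m$ is large and $T\le Cm^{1/4}$. Put $n_1=n_0/m^\beta\ge1$. Then $\lambda\le n_1^{-1/2}$, and so $\lambda T^2\le C$.

*Step 1: the random block.* Join $a,a'\in[m]$ when $I_a$ and $I_{a'}$ are equal or adjacent. This gives a dependency graph for $(Y_{I_a})_a$. A fixed tree on $k$ positions is present with probability at most $\eta^{k-1}$. Since $m\eta\le1/\{100(r+L)\}$, Cayley's formula gives
$$E\sum_{B\subseteq[m]\text{ connected}}e^{|B|}\le\sum_{k\ge1}\binom mkk^{k-2}\eta^{k-1}e^k\le me^2\sum_{k\ge1}(e^2m\eta)^{k-1}\le2e^2m.$$
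By Markov's inequality, (1), and a union bound, the following hold together with probability at least $0.95$:

1. No $I_a$ is equal or adjacent to a member of $A$.
2. The tuple $J$ is clean for $\{I_1,\dots,I_m\}$.
3. $\sum_{B\text{ connected}}e^{|B|}\le500m$.

Fix such indices. Let $\nu=R(\mu)$ and $U=\sqrt m\{R(Y)-\nu\}$. Then $U$ is independent of $Y_A$.

*Step 2: the law of $U$.* For a component $B$ of the graph on $[m]$, let $V_B=\sum_{a\in B}e_{I_a}$. By Jensen's inequality and Condition 2, there is $z_0>0$ such that $|Ee^{zV_B}-1|\le1/2$ for complex $|z|\le z_0/|B|$. On this disc $\log Ee^{zV_B}$ is analytic and bounded by one. By Cauchy's estimate, its $k$th Taylor coefficient is at most $(|B|/z_0)^k$ in modulus.

The $V_B$ are independent. Property 3 gives $|B|\le\log(500m)$ and $\sum_B|B|^{L+1}\le Cm$. For $|u|\le2T$ and large $m$, the point $z=\mathrm iu/\sqrt m$ lies within half the radius of every one of these discs. Summing the Taylor series, the cumulants $\kappa_k$ of $U$ satisfy $|\kappa_k|\le Cm^{1-k/2}$ for $2\le k\le L$. Moreover, for complex $|u|\le2T$,
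$$\Big|\log Ee^{\mathrm iuU}-\sum_{k=2}^L\frac{\kappa_k(\mathrm iu)^k}{k!}\Big|\le Cm(T/\sqrt m)^{L+1}\le CT^2m^{-(L-1)/4}.\tag{7}$$

*Step 3: thresholding.* Let $c_{\mathbf a}$ be the joint cumulant of $Y_{I_{a_1}},\dots,Y_{I_{a_k}}$, so that $\kappa_k=m^{-k/2}\sum_{\mathbf a}c_{\mathbf a}$. It equals the joint cumulant of the differences $Y_{I_{a_l}}-Y_{J_l}$. Indeed, every other term in the multilinear expansion contains some $Y_{J_l}$ that is independent of the remaining arguments.

After centering the variables at their true means, $\hat c_{\mathbf a}$ is a fixed polynomial in empirical mixed moments. The Marcinkiewicz–Zygmund and Hölder inequalities give $\|\hat c_{\mathbf a}-c_{\mathbf a}\|_h\le C_hn_0^{-1/2}$ for every $h\ge2$. With $h=2(L+1)/\gamma$,
$$P\Big(\max_{\mathbf a}|\hat c_{\mathbf a}-c_{\mathbf a}|>\lambda\Big)\le Cm^Lm^{-\gamma h/2}=C/m.$$
Outside this event, every zero cumulant is estimated by zero, and every other one has error at most $2\lambda$. A nonzero $c_{\mathbf a}$ has connected support, so by property 3 there are at most $Cm$ of them. Hence
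$$|\hat\kappa_k-\kappa_k|\le C\lambda m^{1-k/2}.\tag{8}$$

Also $\operatorname{Var}R(Z)\le2\kappa_2/m+2\operatorname{Var}\bar Y\le C/m$, because $\operatorname{Var}\bar Y\le C\eta$. Therefore $\hat e=\sqrt m(\hat\nu-\nu)$ satisfies $|\hat e|\le Cn_0^{-1/2}\le C\lambda$ with probability at least $0.95$. Condition on first-half data for which this bound and (8) hold, and put
$$\Delta(u)=\log Ee^{\mathrm iuU}-\hat Q(u)-\mathrm iu\hat e.$$
Then $\Delta(0)=0$. By (7) and (8), for complex $|u|\le2T$,
$$|\Delta(u)|\le CT^2(\lambda+m^{-(L-1)/4})\le C,\qquad|\hat Q(u)|\le CT^2.\tag{9}$$

*Step 4: deconvolution.* Suppose $\int e^{-\mathrm iux}H(x)\,dx=\chi(u/T)\psi(u)$, with $\psi$ analytic on $|u|\le2T$. The Cauchy–Schwarz inequality, Plancherel's theorem, and Cauchy's estimates for $\psi'$ and $\psi''$ give
$$\int(1+|x|)|H(x)|\,dx\le C\|(1+x^2)H\|_2\le CT^{1/2}\max_{|u|\le2T}|\psi(u)|.\tag{10}$$

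The argument of $f$ in (2) is $Y_{kA}+m^{-1/2}(x+\hat e-U_k)\mathbf 1$. By independence of $U$ and $Y_A$, the conditional mean of $\hat\theta$ is $\int F(x/\sqrt m)H(x)\,dx$, where $H$ has transform $\chi(u/T)e^{\Delta(u)}$. Write $H=H_0+H_1$, where $H_0$ has transform $\chi(u/T)$.

The kernel $H_0$ has integral one and vanishing moments of every positive order. Taylor's theorem and Condition 3 give
$$\Big|\int F(x/\sqrt m)H_0(x)\,dx-\theta\Big|\le C(T\sqrt m)^{-\beta}.$$
The kernel $H_1$ has integral zero. Condition 3 and $|F|\le1$ imply $|F(u)-F(0)|\le C|u|^\gamma$, by interpolation when $\beta>1$. By (9), $|e^\Delta-1|\le C|\Delta|$. Hence (10) yields
$$\Big|\int F(x/\sqrt m)H_1(x)\,dx\Big|\le Cm^{-\gamma/2}T^{5/2}(\lambda+m^{-(L-1)/4})\le CT^{5/2}n_0^{-1/2}+C(T\sqrt m)^{-\beta}.$$
The last step uses $T\le Cm^{1/4}$ and $L\ge3\beta+4$.

By (9) and (10), the summands in (2) are bounded by $\|\hat H\|_1\le Ce^{C_1T^2}$, where $C_1\ge1$ does not depend on $c_1$. Chebyshev's inequality now shows that, with overall probability at least $3/4$,
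$$|\hat\theta-\theta|\le C(T\sqrt m)^{-\beta}+Ce^{C_1T^2}n_0^{-1/2}.$$
Take $c_1=1/(4C_1)$. The last term is then at most $Cm^{-\beta/2}n_1^{-1/4}\le C(T\sqrt m)^{-\beta}$. The two cases in the definition of $m$ give the two terms of (6). ∎

### A.3 Lower Bounds in Theorems 2 and 3

We use the following two-point bound:
$$\text{if two composition laws satisfy }\mathrm{KL}\le\frac1{4N},\text{ then }\mathcal R\ge\frac{|\theta_1-\theta_0|}2.\tag{11}$$
Indeed, by the Bretagnolle–Huber inequality (Tsybakov 2009, Theorem 2.2), every test has an error probability of at least $e^{-n\mathrm{KL}}/4\ge\delta^{1/4}/4>\delta$.

Let $\sigma=K/4$, and divide taxa $2,\dots,p$ into $k=\lceil(p-1)/(d+1)\rceil$ blocks of size at most $d+1$. Note that $2\le k+1\le3p/d$. Set $Y_1=\sigma V_0$, and set $Y_j=\sigma V_a$ on block $a$. Under $P_0$, the variables $V_0,\dots,V_k$ are independent with standard normal density $\phi$. Under $P_1$, the density of $V_0$ is changed to $\phi(1+\epsilon h)$, where $\epsilon\le1/4$ and
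$$h(v)=\sin(\tau v)-\tau e^{(1-\tau^2)/2}\sin v.$$
We have $|h|\le2$ and $\int h\phi=\int vh\phi=0$. Both laws therefore belong to $\mathcal P$.

Under $P_0$, the conditional law of $V_0$ given $X$ is normal with variance $1/(k+1)$. Consequently $|E_0\{h(V_0)\mid X\}|\le3e^{-\tau^2/(2k+2)}$. The likelihood ratio for $X$ is $1+\epsilon E_0\{h(V_0)\mid X\}$, so bounding KL by the chi-squared divergence gives
$$\mathrm{KL}\le9\epsilon^2\exp\{-\tau^2d/(3p)\}.\tag{12}$$
Let $\tau_0\ge2$ be a large constant. For $\tau\ge\tau_0$, the number $a_\tau=\int\sin(\tau v)h(v)\phi(v)\,dv$ lies in $[1/4,1]$.

*The rate (6).* Take $f(y)=\sin(\tau y_1/\sigma)$. Under $P_1$,
$$F(u)=\epsilon a_\tau\cos(\tau u/\sigma)+e^{-\tau^2/2}\sin(\tau u/\sigma),$$
and the same formula with $\epsilon=0$ holds under $P_0$. Condition 3 is satisfied when $\tau\ge\tau_0$ and $\epsilon\le c\tau^{-\beta}$. The two targets differ by at least $\epsilon/4$. By (12), each of the choices
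$$\tau=\tau_0,\quad\epsilon=cN^{-1/2},\qquad\text{and}\qquad\tau^2=\tau_0^2(p/d)\log\{e+N(d/p)^\beta\},\quad\epsilon=c\tau^{-\beta}$$
satisfies the hypothesis of (11) for small $c$. They give the two terms of (6).

*The distribution function.* Take $\tau^2=\tau_0^2(p/d)\log(eN)$, so that (11) applies to every $\epsilon\le1/8$. For $\beta\ge1$, choose $\epsilon=\tau^{1-\beta}/8$. The distribution functions of $Y_1$ then have Hölder constants bounded in terms of $\beta$ and $K$. Integration by parts gives $\tau\int_0^\infty h\phi\to\phi(0)$ as $\tau\to\infty$. Hence their values at zero differ by at least $c\tau^{-\beta}$.

*Theorem 3.* Assume without loss of generality that $1\in G_1$, and take $f(s)=c\tau^{-\beta}\sin(\tau s_1/\sigma)\in\mathcal F_\beta$. Add to both laws a mean vector with $\mu_j=-\mu_1/(p-1)$ for $j\ge2$. This does not affect (12). As $\mu_1\to\infty$ through multiples of $2\pi\sigma/\tau$, we have $S_1-Y_1\to0$, so the separation of the targets tends to $c\tau^{-\beta}\epsilon a_\tau$. Now apply (11), first with $\tau=\tau_0$ and $\epsilon=cN^{-1/2}$, and then with $\tau^2=\tau_0^2(p/d)\log(eN)$ and $\epsilon=1/8$. ∎

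### A.4 Two Lemmas on Subsampling

Let $Y$ be independent of the pilot observation and the draws, and put $\xi_{ga}=v_{ga}(Y)e^{-S_g}$. Given $(Y,X_0)$, these variables are independent and positive, with mean one.

**Lemma 1.** *Under Condition 2, each of the variables $V=\log\xi_{ga}$ and $V=S_g-\log\sum_{j\in G_g}e^{\mu_j}$ satisfies $Ee^{zV}\le Ce^{Cz^2}$ for all real $z$.*

*Proof.* Let $\pi_j\propto e^{\mu_j}$ be a probability vector on $G_g$, and let $D=\sum_j\pi_je^{e_j}$. The second variable is $\log D$. For $z\notin(0,1)$, Jensen's inequality gives $ED^z\le\max_jEe^{ze_j}\le2e^{K^2z^2/4}$. For $z\in(0,1)$, use $ED^z\le(ED)^z$.

Let $e_{0j}$ and $D_0$ be the corresponding quantities for the pilot observation. Then $w_{gj}=\pi_je^{e_{0j}}/D_0$, and
$$E\xi_{ga}^z=\sum_j\pi_jE\big\{e^{ze_j+(1-z)e_{0j}}D^{-z}D_0^{z-1}\big\}.$$
Hölder's inequality completes the proof. ∎

Each design contains at most $Ct$ taxa. By (1), we can choose $c_2$ so that, for every design, at least three quarters of the tuples $J$ are clean for it.

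**Lemma 2.** *Let $\theta(\mathcal D)$ and $B(\mathcal D)$ be functions of $(\mathcal D,X_0)$ with $|\theta(\mathcal D)|\le B(\mathcal D)$ and $EB(\mathcal D)^2\le C$. Suppose that, for every clean $J$,*
$$E\{|\hat\theta(\mathcal D,J)-\theta(\mathcal D)|\mid\mathcal D,X_0\}\le B(\mathcal D)n_0^{-1/2}.$$
*Then the estimator (3) satisfies $E|\hat\theta-E\{\theta(\mathcal D)\mid X_0\}|\le Cn_0^{-1/2}$.*

*Proof.* At least half of the tuples have an absolute error no smaller than that of the median. So at least a quarter of all tuples have this property and are clean. The error of the median is therefore at most four times the average error over clean tuples, and its expectation is at most $Cn_0^{-1/2}$. It remains to average the $\theta(\mathcal D_i)$, which are conditionally independent and identically distributed with bounded second moment. ∎

### A.5 Upper Bound in Theorem 3

In (4) we have $\tilde Y=Y-\rho\mathbf 1$, where $\rho=R(Y)-R(Z')$. Thus
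$$Z^l_{J_l}-\tilde Y_{J_l}=\rho+(Z^l_{J_l}-Y_{J_l}).$$
Fix the design, the pilot observation, and a clean $J$. Condition on $Z'$ and on the coordinates of $Y$ in the design. Then $\rho$ and $\tilde f^{(k)}(\tilde Y)$ are fixed, and the displayed factors are independent with mean $\rho$. The mean of $\Phi$ is therefore
$$\theta(\mathcal D)=E\Big\{\sum_{k=0}^b\frac{\rho^k}{k!}\tilde f^{(k)}(Y-\rho\mathbf 1)\ \Big|\ \mathcal D,X_0\Big\}.$$
Since $s^{(l)}(y+u\mathbf 1)=s^{(l)}(y)+u\mathbf 1$, the derivatives $\tilde f^{(k)}$ are bounded, and the last one is Hölder along $\mathbf 1$. By Condition 2, $\Phi$ has bounded conditional second moment, so Lemma 2 applies with constant $B$. By Taylor's theorem, the sum in the display differs from $\tilde f(Y)$ by at most $C|\rho|^\beta$.

To bound $\rho$, expand $E\bar Y^{2k}$ as an average of $E(e_{j_1}\cdots e_{j_{2k}})$. A term vanishes unless each index is equal or adjacent to another. In that case the graph on the $2k$ positions has a spanning forest with at least $k$ edges. The fraction of such tuples is at most $C_k\eta^k$, so $\|\bar Y\|_{2k}\le C_k\eta^{1/2}$. Given $Y$, the variable $R(Y-\mu)$ is an average of $t$ independent draws with mean $\bar Y$. The Marcinkiewicz–Zygmund inequality then gives $\|R(Y-\mu)\|_{2k}\le C_kt^{-1/2}$. Since $\rho=R(Y-\mu)-R(Y'-\mu)+\bar Y'$, we obtain $E|\rho|^\beta\le Ct^{-\beta/2}$.

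It remains to compare $\tilde f(Y)$ with $f(S)$. We have $s^{(l)}(Y)=S+\log\bar\xi_{lt}$, where $\bar\xi_{lt}$ is the vector of averages of $\xi_{g1},\dots,\xi_{g,lt}$. Let $\Pi$ be the Taylor polynomial of degree $b$ of $x\mapsto f(S+\log x)$ at $\mathbf 1$. Then
$$|f(S+\log x)-\Pi(x)|\le C|x-\mathbf 1|^\beta\qquad\text{for all }x\in(0,\infty)^q.$$
For $|x-\mathbf 1|\le1/2$ this is Taylor's theorem, and otherwise it follows from $|f|\le1$ and $b<\beta$.

By the moment–cumulant formula, $E\{\Pi(\bar\xi_{lt})\mid Y,X_0\}$ is a polynomial in $1/(lt)$ of degree at most $b$, with constant term $f(S)$. The weights $\alpha_l$ cancel all its other terms. Lemma 1 and the Marcinkiewicz–Zygmund inequality give $E|\bar\xi_{lt}-\mathbf 1|^\beta\le Ct^{-\beta/2}$. Combining these bounds,
$$E\big|E\{\theta(\mathcal D)\mid X_0\}-Ef(S)\big|\le Ct^{-\beta/2}.$$
Lemma 2 and Markov's inequality complete the proof. ∎

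### A.6 Proof of Theorem 4

*Upper bounds.* Laws in $\mathcal P_\infty$ satisfy Condition 2 with $2K$ in place of $K$, so Lemma 1 covers both classes. Drop the group index, and let $E_*$ denote expectation given $(Y,X_0,I_0)$. Put
$$x_a=\min\{1,\xi_a/(\Lambda\xi_0)\},\qquad\bar x=E_*x_1,\qquad\Xi=\Lambda\xi_0\bar x=E_*\min(\xi_1,\Lambda\xi_0)\le1.$$
Let $\zeta=\tilde s(Y)-S$ and $\Gamma_k=\prod_{a=1}^k(1-x_a)$. Then $\zeta=\log(\Lambda\xi_0)-\sum_{k\le t}\Gamma_k/k$, and the series for $\log\bar x$ gives
$$E_*\zeta=\log\Xi+\sum_{k>t}\frac{(1-\bar x)^k}k.$$
Using $|\log\Xi|\le(1-\Xi)/\Xi$, we obtain
$$|E_*\zeta|\le\Xi^{-1}E_*[\xi_11\{\xi_1>\Lambda\xi_0\}]+\frac{e^{-t\bar x}}{t\bar x}.\tag{13}$$
Jensen's inequality gives $\Xi^{-1}\le E_*\xi_1^{-1}+\xi_0^{-1}$. By Lemma 1, $\log\Xi$ is therefore sub-Gaussian, uniformly in $\Lambda\ge1$.

For $\mathcal P$, take $\Lambda=\sqrt t$. By Hölder's inequality, the first term in (13) has $L_4$ norm at most $CP(\xi_1>\sqrt t\,\xi_0)^{1/16}\le Ce^{-c\log^2t}$. Since $t\bar x=\sqrt t\,\Xi/\xi_0$, the second term is at most
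$$e^{-t^{1/4}}+(\xi_0/\Xi)\,1\{\xi_0/\Xi>t^{1/4}\}.$$
Hence $\|E_*\zeta\|_4\le Ce^{-c\log^2t}$.

For $\mathcal P_\infty$, we have $\xi_a/\xi_0\in[e^{-4K},e^{4K}]$. With $\Lambda=e^{4K}$, the first term in (13) vanishes and $\bar x\ge e^{-8K}$. Hence $\|E_*\zeta\|_4\le Ce^{-ct}$.

Next we bound the fluctuation of $\zeta$. Let $\|\cdot\|_*$ be the $L_4$ norm under $E_*$. Since $0\le1-\Gamma_k\le\sum_{a\le k}x_a$ and $\Gamma_k^4\le\Gamma_k$,
$$\|\Gamma_k-E_*\Gamma_k\|_*\le2\min\{k\|x_1\|_*,\,e^{-k\bar x/4}\}.$$
Use the first bound for $k\le1/\bar x$ and the second for larger $k$. This gives $\|\zeta-E_*\zeta\|_*\le2\|\xi_1\|_*/\Xi+8$, and therefore $E\zeta^4\le C$.

The function $\tilde s_g$ commutes with common shifts, so $\tilde s_g(Z)-Z_{J_g}=\tilde s_g(Y)-Y_{J_g}$. For clean $J$, the covariance of these two variables is
$$\theta(\mathcal D)=\operatorname{Cov}\{\tilde s_1(Y),\tilde s_2(Y)\mid\mathcal D,X_0\}.$$
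By Lemma 1 and the usual fourth-moment bound for a sample covariance, Lemma 2 applies with $B(\mathcal D)=C\prod_{g=1}^2\{1+E(\zeta_g^4\mid\mathcal D,X_0)^{1/4}\}$.

The draws for the two groups are independent given $X_0$, even when the groups coincide. Writing $\bar\zeta_g=E(\zeta_g\mid Y,X_0)$, we therefore have
$$E\{\theta(\mathcal D)\mid X_0\}=\operatorname{Cov}(S_1+\bar\zeta_1,\,S_2+\bar\zeta_2\mid X_0).$$
Its expected distance from $\theta$ is at most $C\max_g\|E_*\zeta_g\|_4$. Markov's inequality gives both upper bounds.

*Lower bound.* Divide $[p]$ into $k=\lceil p/\lfloor(d+1)/3\rfloor\rceil\le Cp/d$ blocks whose sizes $p_a$ differ by at most one. Set $Y_j=V_a$ on block $a$. Joining all taxa in the same or consecutive blocks gives a graph of degree at most $d$.

Under $P_0$, let $V$ be uniform on $[-K,K]^k$. Fix a smooth density $\varrho$ with compact support in $(-K,K)$. Under $P_1$, add to the density of $V$ the function
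$$\epsilon\,(\partial_1+\dots+\partial_k)\,\partial_1\cdots\partial_k\prod_{a=1}^k\varrho(v_a).$$
The result is a density for $\epsilon=e^{-Ck}$ with $C$ large. The Fourier transform of the perturbation contains the factor $(\sum_au_a)\prod_au_a$. It therefore changes neither the composition law nor any proper marginal of $V$. Two nonempty, disjoint, nonadjacent sets of taxa meet disjoint sets of blocks and miss at least one block, so they remain independent. Both laws thus belong to $\mathcal P_\infty$.

Now $S=\log\sum_ap_ae^{v_a}$ satisfies
$$\sum_a\partial_aS=1,\qquad\partial_1\cdots\partial_kS=(-1)^{k-1}(k-1)!\prod_ap_ae^{v_a-S}.$$
Integration by parts gives $E_1S=E_0S$. Since $\sum_a\partial_aS^2=2S$ and $p_a\ge p/(2k)$, it also gives
$$|E_1S^2-E_0S^2|\ge2\epsilon\,(k-1)!\,\{e^{-2K}/(2k)\}^k\ge e^{-Ck}.$$
Applying (11) with $\mathrm{KL}=0$ yields the exponential term.

For the other term, let all coordinates except the first be constant. Let $Y_1-\mu_1$ be symmetric on $\{-K,0,K\}$, nonzero with probability $1/2$ under one law and $1/2+\epsilon$ under the other. With $\epsilon=1/(4\sqrt N)$, we have $\mathrm{KL}\le4\epsilon^2=1/(4N)$. Take $\mu_j=-\mu_1/(p-1)$ for $j\ge2$ and let $\mu_1\to\infty$. The difference between the variances of $S$ tends to $K^2\epsilon$, and (11) completes the proof. ∎
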